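\documentclass[times,onecolumn,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Dcov}{\texttt{Dcov}}
\newcommand{\Dcor}{\texttt{Dcor}}
\newcommand{\Hsic}{\texttt{Hsic}}
\newcommand{\Energy}{\texttt{Energy}}
\newcommand{\Mmd}{\texttt{Mmd}}
\newcommand{\Disco}{\texttt{Disco}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the K-Sample Equivalences via Zero Row Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equality of $K$ distributions can be tested by measuring the dependence
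between the pooled observations and their group labels. Panda et al.\ showed
that the resulting distance covariance is an explicit weighted sum of pairwise
energy statistics, which links it to the energy, maximum mean discrepancy, and
distance components tests. We derive this formula in three equalities, from
the fact that the rows of a centered matrix sum to zero. The argument allows
any group sizes and any symmetric function in place of the metric, so the
two-sample and kernel theorems follow by substitution.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider $K\geq 2$ independent samples in $\mathbb{R}^p$, where the $k$th
sample consists of $n_k\geq 1$ draws from a distribution $F_{U_k}$. A K-sample
test decides between
\begin{align*}
H_0 &: F_{U_s}=F_{U_t} \text{ for all } s,t,\\
H_A &: F_{U_s}\neq F_{U_t} \text{ for some } s,t.
\end{align*}
Nonparametric choices include the \Energy\ statistic \cite{SR13} and maximum
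mean discrepancy (\Mmd) \cite{G12} when $K=2$, and distance components
(\Disco) \cite{RS10} for general $K$.

Another approach is to pair each observation $U$ with its group label $V$, and
to decide between
\begin{align*}
H_0 &: F_{UV}=F_UF_V,\\
H_A &: F_{UV}\neq F_UF_V,
\end{align*}
using, for example, distance covariance (\Dcov) \cite{SRB07} or the
Hilbert-Schmidt independence criterion (\Hsic) \cite{G05}. Panda et al.\
\cite{Panda} connect the two approaches in four theorems. Their Theorem~1 says
that the two null hypotheses agree. Their Theorems~2 and~3 identify \Dcov\ with
\Energy, and \Hsic\ with \Mmd, when $K=2$. Their Theorem~4, the main
finite-sample result, writes \Dcov\ for any $K$ as a combination of pairwise
energy statistics. They prove it by evaluating every block of the centered
label matrix, verifying an auxiliary identity in $n_1,\ldots,n_K$ by expansion,
and matching coefficients. Their Theorem~2 has a computation of its own.

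In this note, we prove all four theorems from the definitions. The
simplification is in Theorem~4, and through it in Theorems~2 and~3. The energy
statistic of groups $s$ and $t$ is twice their mean distance, minus a term
depending only on $s$, minus a term depending only on $t$. Centering removes
such terms, so the energy statistics appear before any weight is computed. No
within-group weight is evaluated, no auxiliary identity is verified, and no
coefficients are matched. Theorem~1 already has an immediate proof in
\cite{Panda}; we record it as a single identity and claim no substantive gain
there. Section~\ref{sec:theory} states the results and compares them with
earlier work, Section~\ref{sec:examples} gives exact examples, and the appendix
contains the proofs.

\section{Method and Theory}
\label{sec:theory}

We recall the statistics, state the population result, set up the sample
notation, and then state the sample results. Theorems are numbered as in
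\cite{Panda}.

\subsection{Review of Dependence Measures}

Let $\bX$ and $\bY$ be paired samples of size $n$, and let $d$ denote a
symmetric real function on each of the two sample spaces, usually a metric.
Write $\bD^{\bX}_{ij}=d(x_i,x_j)$ and $\bD^{\bY}_{ij}=d(y_i,y_j)$. With $\one$
the vector of $n$ ones, the matrix $\bH=\mathbf{I}-\one\one^T/n$ is symmetric
and satisfies $\bH^2=\bH$ and $\bH\one=0$. Set
\begin{align*}
\Dcov_n(\bX,\bY)&=\frac{1}{n^2}\tr(\bH\bD^{\bX}\bH\,\bH\bD^{\bY}\bH),\\
\Dcor_n(\bX,\bY)&=\frac{\Dcov_n(\bX,\bY)}
{\sqrt{\Dcov_n(\bX,\bX)\,\Dcov_n(\bY,\bY)}},
\end{align*}
with $\Dcor_n=0$ if the denominator vanishes. The first formula defines
$\Hsic_n$ when a kernel $k(\cdot,\cdot)$ takes the place of $d$.

\subsection{Population Transformation}

Let $e_1,\ldots,e_K$ be the standard basis of $\mathbb{R}^K$.

\begin{restatable}{theorem}{thmOne}
\label{thm1}
Let $U$ be the mixture of $U_1,\ldots,U_K$ with label $V$: the label is drawn
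independently of $(U_1,\ldots,U_K)$ with $\Pr(V=e_k)=\pi_k>0$ and
$\sum_k\pi_k=1$, and $U=U_k$ when $V=e_k$. Then $U$ and $V$ are independent
exactly when $F_{U_1}=\cdots=F_{U_K}$.
\end{restatable}

\begin{corollary}
\label{cor1}
If a dependence measure $\tau$ vanishes precisely on independent pairs, then
$\tau(U,V)=0$ exactly when $F_{U_1}=\cdots=F_{U_K}$.
\end{corollary}

This is universal consistency in the sense of \cite[Corollary~1]{Panda}.

\subsection{Sample Method}

The test of \cite{Panda} proceeds as follows.
\begin{itemize}
\item \textbf{Pooling}: Stack the samples $\bU_1,\ldots,\bU_K$ into a matrix
$\bU$ with rows $u_1,\ldots,u_n$, where $n=\sum_k n_k$. Let $G_k$ be the set of
row indices of sample $k$.
\item \textbf{Labeling}: Let $\bV\in\mathbb{R}^{n\times K}$ have $i$th row $e_k$
for $i\in G_k$. Its mean row is $\pi=(\pi_1,\ldots,\pi_K)$, where from now on
$\pi_k=n_k/n$.
\item \textbf{Testing}: Evaluate a dependence statistic at $(\bU,\bV)$. The
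p-value is the fraction of sampled row permutations of $\bV$ that give a larger
value. When comparing statistics, we use the same permutations for each.
\end{itemize}
Let $M_{st}$ be the mean of $d(u_i,u_j)$ over all $(i,j)\in G_s\times G_t$. By
definition,
\begin{align*}
E_{st}=\Energy_{n_s,n_t}(\bU_s,\bU_t)&=2M_{st}-M_{ss}-M_{tt},\\
\Disco(\{\bU_k\})&=\frac n2\sum_{s<t}\pi_s\pi_tE_{st}.
\end{align*}
The statistic $\Mmd_{n_s,n_t}$, in its usual squared and biased form, is
$E_{st}$ computed with $d=-k$.

An entry of $\bD^{\bV}$ depends only on the groups of its two indices.
Subtracting row and column means preserves this property. We may therefore
write
\[
\bB=\bH\bD^{\bV}\bH,\qquad \bB_{ij}=b_{st}\quad\text{for } i\in G_s,\ j\in G_t.
\]
We call the labels \emph{equidistant with gap $\beta$} if, for some constant
$\alpha$,
\[
d(e_s,e_t)=\alpha+\beta\cdot 1(s\neq t)\quad\text{for all } s,t.
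\]
With $\alpha=0$, this is the setting of \cite[Section~2.3]{Panda}. The
Euclidean metric has $\beta=\sqrt2$.

\subsection{Sample Properties}

We begin with the two-sample statements.

\begin{restatable}{theorem}{thmTwo}
\label{thm2}
Let $K=2$, let $d$ be any metric, and put $\beta=d(e_1,e_2)$. Then
\[
\Dcov_n(\bU,\bV)=\frac{2n_1^2n_2^2\beta}{n^4}\,\Energy_{n_1,n_2}(\bU_1,\bU_2),
\]
and the permutation p-values of \Dcov, \Dcor, and \Energy\ coincide.
\end{restatable}

\begin{restatable}{theorem}{thmThree}
\label{thm3}
Let $K=2$, and let $k$ be a kernel with $k(e_1,e_1)=k(e_2,e_2)$, such as any
translation-invariant kernel. Put $\beta=k(e_1,e_1)-k(e_1,e_2)$. Then
\[
\Hsic_n(\bU,\bV)=\frac{2n_1^2n_2^2\beta}{n^4}\,\Mmd_{n_1,n_2}(\bU_1,\bU_2).
\]
If $\beta>0$, the permutation p-values of \Hsic\ and \Mmd\ coincide.
\end{restatable}

In \cite{Panda} this $\beta$ is printed with the opposite sign. The sign above
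is the correct one when \Hsic\ and \Mmd\ have their usual nonnegative
definitions. A positive semidefinite kernel has $\beta\geq0$, and $\beta=0$
only if it is constant on the labels, in which case \Hsic\ is identically zero.

Both statements are special cases of the main theorem.

\begin{restatable}{theorem}{thmFour}
\label{thm4}
For every symmetric $d$ and all group sizes,
\[
\Dcov_n(\bU,\bV)=\sum_{s<t}\pi_s\pi_t\,b_{st}\,E_{st}.
\]
If the labels are equidistant with gap $\beta$, this reads
\[
\Dcov_n(\bU,\bV)=\beta\sum_{s<t}
\frac{n(n_s+n_t)-\sum_{l=1}^K n_l^2}{n^4}\;n_sn_t\,
\Energy_{n_s,n_t}(\bU_s,\bU_t).
\]
If in addition $n_1=\cdots=n_K$, then
$\Dcov_n(\bU,\bV)=\frac{2\beta}{nK}\,\Disco(\{\bU_k\})$.
\end{restatable}

The last two formulas are Theorem~4 of \cite{Panda}. The first extends it to
arbitrary label distances, and needs only $\bB\one=0$. Translation invariance,
the triangle inequality, and negative type are not used.

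Several ingredients and special cases are due to others. Our first step, which
puts all the centering on the label matrix and sums by blocks, is also the
first step in \cite{Panda}. The identity (E1) that they verify by expansion
turns out to say that a row of $\bB$ sums to zero, and recognizing this is what
shortens the proof. That double centering removes terms of the form $a_i+a_j$
is classical. It underlies multidimensional scaling \cite{Gower}, and the same
manipulation writes the quadratic form of a graph Laplacian as a sum over
edges. Zhang \cite{Zhang} develops the corresponding fact for U-centering, and
Proposition~4.2 there is an unbiased counterpart of Theorem~\ref{thm2}. For two
groups, Song et al.\ \cite[proof of Theorem~3]{Song} had already related \Hsic\
to \Mmd\ using products of centered labels, a device we use to evaluate
$b_{st}$. See also Edelmann and Goeman \cite{EG}.

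For general $K$, the closest other work is that of Dang et al.\
\cite[Remarks~3.4--3.9]{Dang}, who also treat the K-sample problem as an
independence problem. For powers of the Euclidean distance, they use
characteristic functions to write population distance covariance as the sum
over $k$ of $\pi_k^2$ times the energy distance from $F_{U_k}$ to the pooled
distribution, and they obtain the two-sample and balanced proportionalities. To
reach the pairwise formula for unequal groups by that route, one must still
expand each of those energy distances into pairwise ones and collect
coefficients. The proof given here uses neither an integral representation nor
the energy distance to the pooled distribution.

\section{Examples}
\label{sec:examples}

Since the results are exact identities, we illustrate them on data small enough
to check by hand. The proofs do not depend on this section.

\begin{enumerate}
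\item \textbf{Unequal Sizes}: Take the samples $(0)$, $(1)$, and $(0,0,0,0)$
with Euclidean distance, so that $E_{12}=E_{23}=2$ and $E_{13}=0$.
Theorem~\ref{thm4} gives
$\Dcov_n=\beta(-6\cdot1\cdot2+12\cdot4\cdot2)/6^4=7\beta/108$. For a direct
check, binary data satisfy $\bH\bD^{\bU}\bH=-2(\bH\bU)(\bH\bU)^T$, so
$\Dcov_n=2\beta\|e_2-\pi\|^2/36=7\beta/108$. Observe that the weight of
$E_{12}$ is negative.

\item \textbf{Unequal Label Distances}: Take the three one-point samples
$0,e_1,0$ in $\mathbb{R}^3$. On both data and labels, use
$d(x,y)=|x_1-y_1|+2|x_2-y_2|+|x_3-y_3|$. Then $b_{12}=b_{23}=10/9$, and both the
definition and the first formula of Theorem~\ref{thm4} give $\Dcov_n=40/81$.
The second formula with $\beta=d(e_1,e_3)=2$ would give $24/81$. Thus for
$K\geq3$ translation invariance alone does not suffice for the second formula,
and the equidistance in \cite[Section~2.3]{Panda} must be read as a hypothesis.

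\item \textbf{Kernel Sign}: Take the one-point samples $0$ and $1$, with
$k(x,y)=\exp(-\|x-y\|^2)$. Then
$\Hsic_n=(1-\mathrm{e}^{-1})(1-\mathrm{e}^{-2})/4$ and
$\Mmd_{1,1}=2(1-\mathrm{e}^{-1})$. This agrees with Theorem~\ref{thm3}, where
$\beta=1-\mathrm{e}^{-2}>0$.
\end{enumerate}

\clearpage
\appendix
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Theorem Proofs}

Theorem~\ref{thm4} is proved before its two special cases.

\thmOne*
\begin{proof}
For every measurable set $A$ and every $k$,
\[
\Pr(U\in A,\,V=e_k)-\Pr(U\in A)\Pr(V=e_k)
=\pi_k\{\Pr(U_k\in A)-\Pr(U\in A)\}.
\]
As $\pi_k>0$, independence is equivalent to every $F_{U_k}$ being equal to the
average $F_U=\sum_l\pi_lF_{U_l}$, that is, to all the $F_{U_k}$ being equal.
Corollary~\ref{cor1} follows by applying the hypothesis on $\tau$ to $(U,V)$.
\end{proof}

\thmFour*
\begin{proof}
The matrix $\bB$ is symmetric and $\bB\one=0$. In other words, $b_{st}=b_{ts}$
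and $\sum_t\pi_tb_{st}=0$ for every $s$. Hence
\[
\Dcov_n(\bU,\bV)
=\frac{1}{n^2}\tr(\bD^{\bU}\bB)
=\sum_{s,t}\pi_s\pi_tb_{st}M_{st}
=\frac12\sum_{s,t}\pi_s\pi_tb_{st}\,(2M_{st}-M_{ss}-M_{tt}).
\]
The first equality uses cyclicity of the trace and $\bH\bB\bH=\bB$. The second
sums over the blocks $G_s\times G_t$. In the third, the $M_{ss}$ terms vanish on
summing over $t$, and the $M_{tt}$ terms vanish on summing over $s$. The last
parenthesis is $E_{st}$, which is symmetric and is zero for $s=t$. This proves
the first formula.

For equidistant labels, $\bD^{\bV}=(\alpha+\beta)\one\one^T-\beta\bV\bV^T$, so
$\bB=-\beta(\bH\bV)(\bH\bV)^T$. Row $i$ of $\bH\bV$ is $e_s-\pi$ for $i\in G_s$.
Thus, for $s\neq t$,
\begin{equation}
\label{eq:b}
b_{st}=-\beta\,\langle e_s-\pi,\,e_t-\pi\rangle
=\beta\Bigl(\pi_s+\pi_t-\sum_l\pi_l^2\Bigr).
\end{equation}
Writing $\pi_l=n_l/n$ gives the second formula. For equal group sizes,
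$b_{st}=\beta/K$, which gives the third.
\end{proof}

\thmTwo*
\begin{proof}
Under a metric, two labels are always equidistant, with gap $\beta>0$.
Equation~\eqref{eq:b} gives $b_{12}=\beta(1-\pi_1^2-\pi_2^2)=2\beta\pi_1\pi_2$,
and the formula follows from Theorem~\ref{thm4}.

Permuting the rows of $\bV$ changes the sets $G_1,G_2$ but not their sizes, so
the same positive factor relates \Dcov\ to \Energy\ for every permutation. It
also only rearranges the entries of $\bB$, so it preserves
$\Dcov_n(\bV,\bV)=n^{-2}\sum_{i,j}\bB_{ij}^2$ and hence the denominator of
\Dcor. If that denominator is positive, the three statistics order the
permutations identically. If it is zero, one of the two centered matrices is
zero, and all three statistics vanish for every permutation. In either case the
p-values agree.
\end{proof}

\thmThree*
\begin{proof}
Take $d=-k$ on both data and labels. The two signs cancel in the trace, so
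$\Dcov_n=\Hsic_n$, while $E_{12}=\Mmd_{n_1,n_2}$. The labels are equidistant
with gap $\beta$, so again $b_{12}=2\beta\pi_1\pi_2$, and Theorem~\ref{thm4}
gives the formula. When $\beta>0$, the factor is positive and is the same for
every permutation, so the p-values agree.
\end{proof}

\end{document}
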